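# Sharp Limits of Fixed-Link Convex Minibatch Training for the Matthews Correlation and Related Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a non-decomposable binary metric can be optimized by minimizing a convex minibatch loss, as in the AP-Perf method of Fathony and Kolter. We allow any batch size, any score dimension, and any link from an example's score to its prediction that is fixed before training. A loss is judged by the population metric of its near-minimizers over unrestricted score functions. For a class of metrics containing all six tabulated by Fathony and Kolter, we determine the best guarantee at all but countably many levels $\mu$ of the optimum. It is the value of the worst mixture of two classifiers of quality at least $\mu$, or the value of a constant classifier if that is larger. For the Matthews correlation coefficient (MCC), it equals $2\mu^2/(1+\mu^2)$ at every class balance, so the optimal worst-case regret is about $0.135$. An explicit piecewise quadratic loss on three examples attains this guarantee by optimizing Cohen's kappa. AP-Perf with additive scores and the MCC objective does not attain it at any batch size $m\ge10$.

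## 1 INTRODUCTION

Classifiers for imbalanced data are commonly compared by the F$_\beta$ score, Cohen's kappa, the Matthews correlation coefficient (MCC), or the geometric mean of precision and recall (GPR). These metrics are not averages over examples, so they cannot be handed directly to a stochastic gradient method.

AP-Perf (Fathony and Kolter, 2020) offers a convenient solution. It compiles a metric into a loss that is convex in the network's scores on a minibatch. This loss replaces cross-entropy, and the rest of the pipeline stays the same. However, its consistency theorem uses richer potentials than the per-example scores that the method trains. This leaves open what the pipeline guarantees on the population, and how much a better convex loss could guarantee.

Our goal is to find the limit of the whole pipeline. We consider every finite convex minibatch loss that is bounded below, together with every per-example link fixed in advance. As is usual in calibration theory, a guarantee must hold along every sequence of score functions whose population risk tends to the infimum.

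The limit comes from continuity. As the distribution changes, the near-minimizers of a convex loss can be followed so that the fraction of positive predictions moves continuously. When the optimal fraction jumps, they must pass through the values in between. Conversely, every continuous rule for choosing this fraction can be approximated by a convex loss with scalar scores and a randomized link. Together these facts give matching bounds for metrics satisfying three conditions, stated in Section 2.1.

Table 1 gives the result for the metrics tabulated by Fathony and Kolter. Each entry is attained by an explicit loss on two or three examples with a threshold at zero, or by a constant classifier. In particular, no convex loss designed for MCC has a better worst-case MCC guarantee than our loss for kappa. Finally, we give a distribution with optimal MCC $0.1$ on which the all-zero score minimizes the AP-Perf risk at every batch size $m\ge10$.

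**Table 1.** The best guarantee when the optimal value is at least $\mu\in(0,1)$. Here $\pi$, $k$ and $u$ are the fractions of actual, predicted and true positives.

| Metric | Formula | Best guarantee |
|---|---|---|
| F$_\beta$ | $\frac{(1+\beta^2)u}{\beta^2\pi+k}$ | the optimum |
| Informedness | $\frac{u-\pi k}{\pi(1-\pi)}$ | the optimum |
| Balanced accuracy | $\frac12(1+\text{informedness})$ | the optimum |
| Cohen's $\kappa$ | $\frac{2(u-\pi k)}{\pi(1-k)+k(1-\pi)}$ | the optimum |
| GPR | $\frac{u}{\sqrt{\pi k}}$ | $\max\{\sqrt\pi,\frac{2\mu^2}{1+\mu^2}\}$ |
| MCC | $\frac{u-\pi k}{\sqrt{\pi(1-\pi)k(1-k)}}$ | $\frac{2\mu^2}{1+\mu^2}$ |

## 2 BACKGROUND

### 2.1 Performance Metrics

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$. Write $\eta(x)=\Pr(Y=1\mid X=x)$, and assume that the prevalence $\pi=\mathbb EY$ lies in $(0,1)$. A possibly randomized classifier $h:\mathcal X\to[0,1]$ has the *confusion point* $(k,u)=(\mathbb Eh,\mathbb E\eta h)$. Given $\pi$, this point determines the confusion matrix.

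A metric is a function $M_\pi(k,u)$ on the feasible confusion points. We drop the subscript when it is clear, and we also write $M(h)$. This is the population utility setting of Dembczyński et al. (2017). We set MCC and GPR to zero where their denominators vanish.

The two constant classifiers have points $e_0=(0,0)$ and $e_1=(1,\pi)$. Together with the perfect point $(\pi,\pi)$, they span the triangle $\Delta_\pi$ of classifiers that are no worse than chance. Put
$$b_\pi=\max\{M(e_0),M(e_1)\},\qquad \mu_{\max}=\max_{\Delta_\pi}M .$$
We use three conditions.

- **(A1)** $M_\pi(k,u)$ is jointly continuous in $(\pi,k,u)$.
- **(A2)** $M$ is nondecreasing in $u$.
- **(A3)** If $c\in\Delta_\pi$ and $c'$ lies on the segment from $c$ to $e_0$ or to $e_1$, then $M(c')\le\max\{M(c),b_\pi\}$.

Condition (A3) says that overwriting a random share of the predictions with a constant cannot beat both the original classifier and the constant classifiers.

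All metrics in Table 1 satisfy these conditions. For (A3), it suffices that their sublevel sets in $\Delta_\pi$ are convex. Four of the metrics are linear-fractional. For MCC and GPR, each sublevel set is the region under a concave function of $k$.

The *gain curve* of $D$ is
$$T_D(k)=\max\{\mathbb E\eta h:\mathbb Eh=k\}=\min_{t\in[0,1]}\{tk+\mathbb E(\eta-t)_+\}.\tag{1}$$
It is concave and $1$-Lipschitz, and its graph lies in $\Delta_\pi$. It depends only on the law $\nu$ of $\eta(X)$, and it is jointly continuous in $(\nu,k)$ under weak convergence. By (A2), the best value at rate $k$ and the overall optimum are
$$f_D(k)=M(k,T_D(k)),\qquad M^*(D)=\max_k f_D(k).$$

### 2.2 Existing Methods

Most consistent methods include a step besides convex risk minimization. Plug-in methods estimate $\eta$ and then tune a threshold (Koyejo et al., 2014; Narasimhan et al., 2014; Yan et al., 2018). Reduction methods solve a family or a sequence of cost-sensitive problems (Parambath et al., 2014; Narasimhan et al., 2022; Mao et al., 2025). Bao and Sugiyama (2020) give a single calibrated objective for linear-fractional metrics. It is a quasi-concave ratio of expectations, and its calibration requires a condition on the optimal surrogate value.

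A separate literature proves lower bounds on the dimension of calibrated convex surrogates (Ramaswamy and Agarwal, 2016). Zhang (2026a,b) obtains a quadratic bound for multi-label F$_1$ and an exponential bound for multi-label Jaccard. In that setting, a sufficiently large dimension always gives calibration. Our obstruction concerns population metrics, holds in every dimension, and gives the exact loss in performance.

Losses on several observations were studied by Casalaina-Martin et al. (2017). We borrow their use of independent observations to express products of expectations. Our partition-of-unity arguments follow the standard technique for continuous selections (Michael, 1956).

### 2.3 Adversarial Prediction

Adversarial prediction (Asif et al., 2015; Fathony et al., 2018) derives a loss from a game between a predictor and an adversary who supplies the labels. For additive features, let $s\in\mathbb R^m$ be the scores on a batch with labels $y$. The AP-Perf loss is
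$$L_{\rm AP}(s,y)=\max_{\mathcal Q}\min_{\mathcal P}\ \mathbb E_{\hat Y\sim\mathcal P,\,\check Y\sim\mathcal Q}\big[\langle s,\check Y-y\rangle-\mathrm{metric}(\hat Y,\check Y)\big],\tag{2}$$
where $\mathcal P$ and $\mathcal Q$ are distributions on $\{0,1\}^m$. This loss is convex in $s$. Taking $\mathcal Q$ to be the point mass at $y$ shows that it is bounded below.

## 3 APPROACH

We formulate the choice of a loss as a minimax problem and bound its value from both sides. Proofs of the theorems are in Appendix A.

### 3.1 Convex Minibatch Formulation

A *convex method* consists of:

- a batch size $m$ and a score dimension $d$;
- a loss $L:(\mathbb R^d)^m\times\{0,1\}^m\to\mathbb R$ that is bounded below and convex in its first argument;
- a Borel link $\sigma:\mathbb R^d\to[0,1]$.

A bounded measurable score function $\psi:\mathcal X\to\mathbb R^d$ gives the classifier $\sigma\circ\psi$. Its risk on i.i.d. batches and its excess risk are
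$$R_D(\psi)=\mathbb E\,L(\psi(X_1),\dots,\psi(X_m),Y_1,\dots,Y_m),\qquad \mathcal E_D(\psi)=R_D(\psi)-\inf R_D .$$
The value that risk minimization guarantees is
$$\mathrm{val}(D)=\lim_{\delta\downarrow0}\ \inf\{M(\sigma\circ\psi):\mathcal E_D(\psi)\le\delta\}.$$

Calibration (Bartlett et al., 2006; Bao and Sugiyama, 2020) means that $\mathrm{val}(D)=M^*(D)$ for all $D$. If the risk is strongly convex with a minimizer and the link is continuous, then $\mathrm{val}(D)$ is simply the metric of that minimizer.

The best guarantee at level $\mu$ is
$$G_\pi(\mu)=\sup_{\text{convex methods}}\ \inf\{\mathrm{val}(D):\ D\text{ has prevalence }\pi,\ M^*(D)\ge\mu\}.$$
The method may depend on $\pi$ and $\mu$. Its link may not be fitted to the data after training, so tuned plug-in rules lie outside this model.

For $\mu\le\mu_{\max}$, define the *mixture bound*
$$\gamma_\pi(\mu)=\min\big\{M(\lambda c_1+(1-\lambda)c_2):\ c_1,c_2\in\Delta_\pi,\ M(c_1),M(c_2)\ge\mu,\ \lambda\in[0,1]\big\}.$$
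This nondecreasing function involves only the level sets of $M$ in a triangle. Our main result shows that it determines $G_\pi$.

**Theorem 1.** *Assume (A1)–(A3). For all $\pi\in(0,1)$ and $\mu<\mu_{\max}$,*
$$\max\{b_\pi,\gamma_\pi(\mu)\}\ \le\ G_\pi(\mu)\ \le\ \max\{b_\pi,\gamma_\pi(\mu+)\}.$$
*In particular, $G_\pi=\max\{b_\pi,\gamma_\pi\}$ wherever $\gamma_\pi$ is continuous, and hence at all but countably many levels.*

### 3.2 Lower Bound on the Regret

The risk need not have a minimizer, and the link may be discontinuous. Even so, convexity forces the following continuity property.

**Theorem 2.** *Assume (A1) and (A2). Let $X$ be uniform on $[0,1]$, which is divided into finitely many fixed intervals. Let $(D_\theta)_{\theta\in[0,1]}$ be such that $\eta$ is constant on each interval, with a value in $(0,1)$ that is continuous in $\theta$. If a convex method has $\mathrm{val}(D_\theta)>v$ for all $\theta$, then there is a continuous function $k:[0,1]\to[0,1]$ with $f_{D_\theta}(k(\theta))>v$ for all $\theta$.*

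From the worst mixture, we build a path of distributions along which every continuous choice of rate must become bad somewhere. This gives the lower bound.

**Theorem 3.** *Assume (A1)–(A3). Fix $\pi\in(0,1)$, $\mu<\mu'\le\mu_{\max}$ and $\varepsilon>0$. For every convex method, there is a distribution $D$ of prevalence $\pi$, on which $\eta$ takes at most three values, such that*
$$M^*(D)\ge\mu,\qquad \mathrm{val}(D)\le\max\{b_\pi,\gamma_\pi(\mu')\}+\varepsilon .$$

### 3.3 A Matching Construction

For a compact interval $I\subset(0,1)$, let $\mathcal N_I$ be the compact space of probability laws on $[0,1]$ with mean in $I$.

Our construction starts from a squared loss on score differences, which determines the scores up to a common shift. A second term reads the law of $\eta$ from the batch and sets the shift. This term need not be convex, but a large enough weight on the first term makes the sum convex.

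**Theorem 4.** *Let $I\subset(0,1)$ be a compact interval, and let $\varepsilon>0$.*

*(a) For every continuous $k:\mathcal N_I\to[0,1]$, there are a convex method with $d=1$ and a randomized logistic link, and a number $\delta>0$, with the following property. If $\eta(X)$ has law $\nu\in\mathcal N_I$ and $\mathcal E_D(\psi)\le\delta$, then the confusion point of $\sigma\circ\psi$ is within $\varepsilon$ of $(k(\nu),T_D(k(\nu)))$ in each coordinate.*

*(b) Under (A1) and (A2), a single such method satisfies*
$$\mathrm{val}(D)\ge\gamma_\pi(M^*(D)-\varepsilon)-\varepsilon$$
*for all $D$ with prevalence $\pi\in I$.*

The batch size depends on the target rule, on $I$ and on $\varepsilon$, and we do not bound it. If $M$ is also quasi-concave on $\Delta_\pi$, then $\gamma_\pi(\mu)\ge\mu$, and part (b) gives regret at most $2\varepsilon$.

### 3.4 Metric Constraints

Theorem 4(a) also covers the main constrained task of Fathony and Kolter, which is to maximize precision subject to recall at least $\tau\in(0,1)$.

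Since $T_D(k)/k$ is nonincreasing, an optimal rate is the unique solution $k_\tau(\nu)$ of $T_D(k)=\tau\pi$. This solution is at least $\tau\pi$. By uniqueness and compactness, it is jointly continuous in $(\tau,\nu)$.

Apply Theorem 4(a) to $k_{\tau'}$, with $\tau'$ slightly above $\tau$ and a sufficiently small tolerance. For every $D$ with prevalence in $I$, all near-minimizers then satisfy the recall constraint and have precision within any prescribed $\varepsilon$ of the optimum.

### 3.5 Integration into Differentiable Learning

For the metrics in Table 1, small explicit losses suffice. Write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. For $\beta>0$, define
$$
\begin{aligned}
L_{\rm inf}&=(s_1-y_1+y_2)^2,\\
L_\beta&=\tfrac14(s_1-s_2-2y_1+2y_2)^2+\tfrac12(s_1)_+^2+\beta^2y_2\big(\tfrac14s_1^2+\tfrac14(s_1)_+^2-y_1s_1\big),\\
L_\kappa&=\tfrac12(1-y_3)(s_1-s_2-y_1+y_2)^2+(1-y_2)(1-y_3)(s_1)_+^2+\tfrac12y_2(s_1)_-^2 .
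\end{aligned}
$$

These losses are convex, differentiable and bounded below, and none of them uses $\pi$. Each is a finite sum of products of one-example functions. Its average over all ordered pairs or triples of distinct examples in a batch of size $m$ can therefore be computed in $O(m)$ operations.

**Theorem 5.** *Use the link $\sigma(s)=\mathbb 1[s>0]$. Pair $L_{\rm inf}$ with informedness or balanced accuracy, $L_\beta$ with F$_\beta$, and $L_\kappa$ with kappa. In each case, for all $D$ and $\psi$,*
$$M^*(D)-M(\sigma\circ\psi)\le C\sqrt{\mathcal E_D(\psi)},$$
*where $C$ depends only on $\pi$ and, for F$_\beta$, on $\beta$.*

The same losses settle the two remaining metrics.

**Theorem 6.** *Let $g(\mu)=2\mu^2/(1+\mu^2)$. For all $\pi,\mu\in(0,1)$,*
$$G_\pi^{\rm MCC}(\mu)=g(\mu),\qquad G_\pi^{\rm GPR}(\mu)=\max\{\sqrt\pi,g(\mu)\}.$$
*With the link $\mathbb 1[s>0]$, the bound $\mathrm{val}(D)\ge g(M^*(D))$ holds for all $D$ when $L_\kappa$ is used for MCC and when $L_{\beta=1}$ is used for GPR.*

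Consequently, at every prevalence, the smallest possible worst-case MCC regret $\sup_D[M^*(D)-\mathrm{val}(D)]$ of a convex method is
$$\max_{0\le\mu\le1}\frac{\mu(1-\mu)^2}{1+\mu^2}\approx0.1349.$$
The maximum is attained at the root $\mu\approx0.2956$ of $\mu^3+\mu^2+3\mu=1$. The same constant is optimal for GPR when the prevalence is unrestricted. Since $g(\mu)/\mu\to0$ as $\mu\to0$, no convex method guarantees a fixed positive fraction of the optimal MCC.

### 3.6 Fisher Consistency of AP-Perf

We finally compare AP-Perf with this limit. We use its conventions for MCC: two equal constant label vectors score $1$, and any other pair that contains a constant vector scores $0$.

**Theorem 7.** *Let $X$ be uniform on $\{-1,+1\}$ and $\eta(x)=\frac12+\frac{x}{20}$, so that the optimal MCC is $1/10$. For every $m\ge10$, the score $\psi\equiv0$ minimizes the risk of the loss (2) for MCC.*

Thus AP-Perf has $\mathrm{val}(D)\le0<g(1/10)$ for every link. Tuning a threshold cannot repair this minimizer, because its scores are constant. There is no conflict with the consistency theorem of Fathony and Kolter, which allows the potentials to depend on the number of positive labels.

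## 4 EXAMPLE

We illustrate the lower bound for MCC with balanced classes. Divide the population into groups of masses $0.1$, $0.8$ and $0.1$. Move their values of $\eta$ linearly along the path
$$(1,\tfrac49,\tfrac49)\ \longrightarrow\ (1,\tfrac12,0)\ \longrightarrow\ (\tfrac59,\tfrac59,0).$$

The optimal MCC is $1/3$ throughout. On the first leg, it is attained by predicting positive on the first group. On the second leg, it is attained by predicting positive on the first two groups.

To exceed $1/5$, a classifier needs a rate below $1/2$ at the start and a rate above $1/2$ at the end. At rate $1/2$, its MCC is at most $1/5$ everywhere on the path. No continuous choice of rate therefore stays above $1/5$. After an arbitrarily small shrinkage of $\eta$ toward $1/2$, Theorem 2 transfers this obstruction to every convex method. The loss $L_\kappa$ guarantees the matching value $g(1/3)=1/5$.

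## 5 CONCLUSION

We identified the mixture bound as the limit of convex minibatch training with a fixed link, for metrics satisfying (A1)–(A3). For the six metrics in Table 1, three examples per loss term reach this limit. Larger batches, vector-valued scores and more elaborate convex losses cannot improve the worst-case guarantee.

Our results concern population risks over unrestricted score functions, and we have not tested the new losses empirically. Restricted models and finite samples remain to be studied. We also do not know whether two examples suffice for kappa.

## A Proofs

### A.1 Proof of Theorem 1

We use Theorems 3 and 4, which are proved independently below. The right inequality follows from Theorem 3 by letting $\varepsilon\downarrow0$ and $\mu'\downarrow\mu$.

For the left inequality, a constant link guarantees $b_\pi$. Theorem 4(b) gives $G_\pi(\mu)\ge\gamma_\pi(\mu-\varepsilon)-\varepsilon$ for every $\varepsilon>0$. It remains to show that $\gamma_\pi$ is left-continuous.

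Let $\mu_n\uparrow\mu$. The minimizing triples $(c_1,c_2,\lambda)$ at the levels $\mu_n$ have a convergent subsequence, whose limit is feasible at level $\mu$. Hence $\gamma_\pi(\mu)\le\lim_n\gamma_\pi(\mu_n)$. Monotonicity gives the reverse inequality. ∎

### A.2 Proof of Theorem 2

Add a constant so that $L\ge0$. Denote the intervals by $C_i$, and use the subscript $\theta$ for quantities under $D_\theta$.

**(a) Comparing risks.** Let $r=r(\theta,\theta')\ge1$ be the $m$-th power of the largest ratio, in either order, between corresponding conditional label probabilities under $\theta$ and $\theta'$. Then $r\to1$ as $\theta'\to\theta$.

Since $L\ge0$, we have $r^{-1}R_{\theta'}\le R_\theta\le rR_{\theta'}$, and the same holds for the infima. Hence $\mathcal E_\theta(\psi)$ is continuous in $\theta$ for each fixed $\psi$, and
$$\mathcal E_\theta(\psi)\le r\,\mathcal E_{\theta'}(\psi)+(r^2-1)\inf R_\theta .\tag{3}$$

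**(b) A uniform tolerance.** There is a $\delta>0$ such that, for all $\theta$ and $\psi$,
$$\mathcal E_\theta(\psi)\le\delta\ \Longrightarrow\ M_\theta(\sigma\circ\psi)>v.\tag{4}$$

Otherwise, compactness gives $\theta_n\to\theta$ and $\psi_n$ with $\mathcal E_{\theta_n}(\psi_n)\to0$ and $M_{\theta_n}(\sigma\circ\psi_n)\le v$. By (3), $\mathcal E_\theta(\psi_n)\to0$. By (A1), $\sup_h|M_{\theta_n}(h)-M_\theta(h)|\to0$. Thus $\mathrm{val}(D_\theta)\le v$, a contradiction.

**(c) Continuous near-minimizers.** Condition on the labels and on the intervals containing the inputs. The inputs are then independent and uniform on those intervals. By Jensen's inequality, averaging $\psi$ over each interval does not increase its risk.

For every $\theta$, there is therefore a score function that is constant on each interval and has excess risk below $\delta/2$. By (a), it keeps this property in a neighborhood of $\theta$. Choose a finite subcover, and average the corresponding functions with a subordinate continuous partition of unity. By convexity, this gives vectors $s_i(\theta)\in\mathbb R^d$, continuous in $\theta$, such that the function equal to $s_i(\theta)$ on $C_i$ has excess risk below $\delta/2$ under $D_\theta$.

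**(d) Smoothing the link.** Choose a Borel map $\xi:[0,1]\to[-1,1]^d$ whose law on each $C_i$ is uniform. Put
$$\psi_\theta(x)=s_i(\theta)+a\,\xi(x),\qquad x\in C_i .$$
A finite convex function is uniformly continuous on compact sets. So for a sufficiently small $a>0$, we have $\mathcal E_\theta(\psi_\theta)\le\delta$ for all $\theta$.

The rate of $\sigma\circ\psi_\theta$ is
$$k(\theta)=\sum_i\frac{|C_i|}{(2a)^d}\int_{s_i(\theta)+[-a,a]^d}\sigma(s)\,ds .$$
This is continuous in $\theta$ because $\sigma$ is bounded. By (A2) and (4), $f_{D_\theta}(k(\theta))\ge M_\theta(\sigma\circ\psi_\theta)>v$. ∎

### A.3 Proof of Theorem 3

Let $v=\max\{b_\pi,\gamma_\pi(\mu')\}$. Any concave piecewise linear curve from $e_0$ to $e_1$ with slopes in $[0,1]$ is a gain curve: take $X$ uniform on $[0,1]$, and let $\eta$ be the derivative of the curve.

Suppose first that $v\ge\mu'$. Consider the gain curves $(1-\lambda)\pi k+\lambda\min(k,\pi)$. Their optimum is continuous in $\lambda$. It equals $b_\pi$ at $\lambda=0$ by (A3), and $\mu_{\max}$ at $\lambda=1$ by (A2). Some member therefore has optimum exactly $v$, and this member proves the claim. From now on, assume $v<\mu'$.

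**(a) The geometry of the worst mixture.** Choose $c_1,c_2\in\Delta_\pi$ with values at least $\mu'$, and $c_0$ on the segment between them with $M(c_0)=\gamma_\pi(\mu')$. Write $c_i=(k_i,u_i)$, with $k_1\le k_2$.

The point $c_0$ is not an endpoint of the segment, and (A2) excludes $k_1=k_2$. Neither $c_1$ nor $c_2$ equals $e_0$ or $e_1$, because $b_\pi<\mu'$. Hence
$$0<k_1<k_0<k_2<1 .$$
Let $T_i$ be the piecewise linear curve through $e_0,c_i,e_1$. By (A3) and (A2),
$$\text{every feasible point on or below }T_0\text{ has value at most }v.\tag{5}$$

So $c_1$ and $c_2$ lie strictly above $T_0$. The slope $\rho$ of the segment $c_1c_2$ therefore satisfies
$$\mathrm{slope}(c_0,e_1)<\rho<\mathrm{slope}(e_0,c_0).$$
The left term is a weighted average of $\rho$ and $\mathrm{slope}(c_2,e_1)$. The right term is a weighted average of $\rho$ and $\mathrm{slope}(e_0,c_1)$. It follows that
$$\mathrm{slope}(c_2,e_1)<\rho<\mathrm{slope}(e_0,c_1).$$
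Thus the piecewise linear curve $T_{12}$ through $e_0,c_1,c_2,e_1$ is concave. Its slopes lie in $[0,1]$, and it dominates $T_1$ and $T_2$.

**(b) The path.** Let $T^\theta$, for $\theta\in[0,1]$, move linearly from $T_1$ to $T_{12}$ and then from $T_{12}$ to $T_2$. Each $T^\theta$ passes through $c_1$ or $c_2$, so its optimum is at least $\mu'$. Moreover:

- $T^\theta(k_0)\le T_{12}(k_0)=T_0(k_0)$ for every $\theta$.
- $T_1\le T_0$ on $[k_0,1]$, since both are linear there and the inequality holds at both ends.
- $T_2\le T_0$ on $[0,k_0]$, for the same reason.

Let $D_\theta$ have the gain curve $(1-\alpha)T^\theta(k)+\alpha\pi k$. For $\alpha\in(0,1)$, its slopes lie in $(0,1)$, and its breakpoints are among $k_1,k_2$. Take $\alpha$ small. By uniform continuity and (5), we have $M^*(D_\theta)\ge\mu$ for all $\theta$, and $f_{D_\theta}(k)\le v+\varepsilon$ in each of the following cases:
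$$k=k_0;\qquad \theta=0\text{ and }k\ge k_0;\qquad \theta=1\text{ and }k\le k_0 .$$

**(c) The crossing.** Suppose that $\mathrm{val}(D_\theta)>v+\varepsilon$ for all $\theta$. Theorem 2 then gives a continuous function with $k(0)<k_0<k(1)$ that never equals $k_0$. This contradicts the intermediate value theorem. ∎

### A.4 Proof of Theorem 4

**Part (a).** We may assume $\varepsilon<1$.

*Step 1: from rates to thresholds.* Clip $k(\nu)$ to $[\varepsilon/4,1-\varepsilon/4]$. This moves the target point by at most $\varepsilon/4$ in each coordinate. Let $\sigma(s)=1/(1+e^{-4s/\varepsilon})$, which is $(1/\varepsilon)$-Lipschitz.

The quantity $\mathbb E\sigma(\eta-t)$ is jointly continuous in $(\nu,t)$, and it decreases strictly from $1$ to $0$ in $t$. So the equation $\mathbb E\sigma(\eta-t)=k(\nu)$ has a unique solution $t=t(\nu)$, which is continuous in $\nu$.

Put $z=\eta-t$. The inequality $T_D(k)\le tk+\mathbb Ez_+$ holds for every real $t$, so
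$$0\le T_D(k(\nu))-\mathbb E[\eta\,\sigma(z)]\le\mathbb E[z_+-z\sigma(z)]=\mathbb E[\,|z|\,\sigma(-|z|)]\le\varepsilon/4 .$$
It now suffices to construct a loss whose near-minimizers satisfy
$$\|\psi-(\eta-t(\nu))\|_2\le\varepsilon^2/2.\tag{6}$$

*Step 2: estimating the threshold from a batch.* The mean and the central moments separate the points of $\mathcal N_I$. By the Stone–Weierstrass theorem, some polynomial $Q(\nu)$ in finitely many of them satisfies
$$|\pi+Q(\nu)-t(\nu)|\le\varepsilon^2/4\quad\text{on }\mathcal N_I .$$
Writing $\eta_i=\eta(X_i)$, we have
$$\pi=\mathbb EY_1,\qquad \mathbb E(\eta-\pi)^j=\mathbb E\prod_{i=2}^{j+1}(\eta_1-\eta_i).$$
Use disjoint examples for the different factors of each monomial of $Q$. This gives an $m\ge2$ and a polynomial $q(s,y)$ in the labels and the differences $s_i-s_j$ such that
$$Q(\nu)=\mathbb E\,q(\eta_1,\dots,\eta_m,Y_1,\dots,Y_m).$$

Let $\bar s$ be the mean of $s\in\mathbb R^m$, and let $Js=s-\bar s\mathbf 1$. Multiply $q$ by a smooth, compactly supported function of $Js$ that equals one on $J[0,1]^m$. The last identity is preserved, and $q$ still depends on $s$ only through $Js$. Now $q$ and its first two derivatives are bounded. Put $B=\sup|q|$.

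*Step 3: the loss.* Choose a smooth bounded function $\chi$ with bounded first and second derivatives, such that $\chi(x)=x$ on $[-B-1,B+1]$ and $B|\chi''|\le1/2$. Such a function is obtained by letting $\chi'$ fall slowly enough from $1$ to $0$. Define
$$H(s,y)=\tfrac12\bar s^{\,2}+\chi(\bar s)\,q(s,y),\qquad L(s,y)=\tfrac K2\|J(s-y)\|^2+H(s,y).$$

The loss $L$ is bounded below. The second derivative of $H$ in a direction $w$ is
$$\bar w^2(1+\chi''q)+2\chi'\,\bar w\,\langle\nabla q,Jw\rangle+\chi\,\langle Jw,\nabla^2q\,Jw\rangle\ \ge\ \tfrac14\bar w^2-C\|Jw\|^2,$$
where $C$ does not depend on $K$. For $K\ge\max\{2C,1\}$, the second derivative of $L$ is therefore at least
$$\tfrac K2\|Jw\|^2+\tfrac14\bar w^2.\tag{7}$$
In particular, $L$ is convex.

*Step 4: the near-minimizers.* Let $\psi_0=\eta-\pi-Q(\nu)$, so that $|\psi_0|\le B+1$. Consider the derivative of $R_D$ at $\psi_0$ in a direction $\varphi$.

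The squared term contributes zero, because $\mathbb E[Y_i\mid X_1,\dots,X_m]=\eta_i$. For $\varphi\equiv1$, the term $H$ contributes $\mathbb E\psi_0+Q(\nu)=0$. We may thus replace $\varphi$ by $\varphi-\mathbb E\varphi$. Since $\nabla H$ is bounded on $[-B-1,B+1]^m$, the derivative has absolute value at most $C'\sqrt{\operatorname{Var}\varphi}$, where $C'$ is independent of $K$ and $D$.

For $w=(\varphi(X_i))_{i\le m}$, we have $\mathbb E\|Jw\|^2=(m-1)\operatorname{Var}\varphi$ and $\mathbb E\bar w^2\ge(\mathbb E\varphi)^2$. By (7),
$$
\begin{aligned}
R_D(\psi_0+\varphi)-R_D(\psi_0)&\ge-C'\sqrt{\operatorname{Var}\varphi}+\tfrac K4\operatorname{Var}\varphi+\tfrac18(\mathbb E\varphi)^2\\
&\ge\tfrac18\|\varphi\|_2^2-2C'^2/K .
\end{aligned}
$$
Hence $\mathcal E_D(\psi)\le\delta$ implies $\|\psi-\psi_0\|_2^2\le8\delta+16C'^2/K$. For large $K$ and small $\delta$, this is at most $(\varepsilon^2/4)^2$, which proves (6).

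**Part (b).** For each $\nu\in\mathcal N_I$, choose an optimal rate. By continuity, it remains $\varepsilon$-optimal in a neighborhood of $\nu$. Take a finite subcover, and average the chosen rates with a subordinate partition of unity. This gives a continuous rule $k(\nu)$ that always lies between two rates that are $\varepsilon$-optimal for $\nu$.

The gain curve lies above the chord joining its points at those two rates. By (A2),
$$f_D(k(\nu))\ge\gamma_\pi(M^*(D)-\varepsilon).$$
The metric is uniformly continuous for $\pi\in I$. Applying part (a) with a sufficiently small tolerance finishes the proof. ∎

### A.5 Proof of Theorem 5

For a threshold $t$, put $z=\eta-t$ and
$$\Lambda(h)=\mathbb Ez_+-\mathbb Ezh\ge0 .$$
This vanishes at $h=\mathbb 1[z>0]$. Bounding linear-fractional regret by such a weighted error is standard (Kotłowski and Dembczyński, 2015).

In each case below, we find $t$, a risk minimizer $\psi^*$, and positive constants $a_1,a_2,a_3$ depending only on $\pi$ and $\beta$, such that:

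1. $M^*(D)-M(h)\le a_1\Lambda(h)$;
2. $\psi^*$ has the sign of $z$, and $|\psi^*|\ge a_2|z|$;
3. $\mathcal E_D(\psi)\ge a_3\|\psi-\psi^*\|_2^2$.

For $h=\mathbb 1[\psi>0]$, the quantity $\Lambda(h)$ is the integral of $|z|$ over the set where $h\ne\mathbb 1[z>0]$. On this set, $|\psi^*|\le|\psi-\psi^*|$. The theorem then follows with $C=a_1/(a_2\sqrt{a_3})$.

**Informedness.** Take $t=\pi$. The metric is $\mathbb Ezh/(\pi(1-\pi))$, the minimizer is $\psi^*=z$, and the excess risk is $\|\psi-z\|_2^2$. The regret for balanced accuracy is half the regret for informedness.

**F$_\beta$.** Let $t\in(0,1)$ solve $\mathbb Ez_+=\beta^2\pi t$. This is the known equation for the optimal threshold (see Chzhen, 2019). Direct substitution gives
$$(1+\beta^2)t-\mathrm F_\beta(h)=\frac{(1+\beta^2)\Lambda(h)}{\beta^2\pi+k},$$
which proves property 1.

The risk is
$$\tfrac12\operatorname{Var}(\psi-2Y)+\tfrac12\mathbb E\psi_+^2+\beta^2\pi\,\mathbb E\big[\tfrac14\psi^2+\tfrac14\psi_+^2-\eta\psi\big],$$
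and its $L^2$ gradient is
$$\psi+\psi_+-\mathbb E\psi-2(\eta-\pi)+\beta^2\pi\big(\tfrac12(\psi+\psi_+)-\eta\big).$$
Set $\psi^*=z_+-2z_-$, which has property 2. Then $\psi^*+\psi^*_+=2z$ and $\mathbb E\psi^*=2(\pi-t)-\mathbb Ez_+$. The gradient at $\psi^*$ is therefore $\mathbb Ez_+-\beta^2\pi t=0$.

The risk remains convex after subtracting $\frac14\beta^2\pi\|\psi\|_2^2$. This gives property 3.

**Kappa.** Let $t\in[0,1]$ solve $(1-\pi)\mathbb Ez_+=\pi\mathbb Ez_-$. Thus $t$ is an expectile of $\eta$ (Newey and Powell, 1987). Put $\lambda=2\mathbb Ez_+/\pi$. Then
$$t-\pi=\mathbb Ez_--\mathbb Ez_+=\tfrac12\lambda(1-2\pi),$$
and hence
$$\lambda-\kappa(h)=\frac{2\Lambda(h)}{\pi(1-k)+k(1-\pi)} .$$
The denominator is at least $\min(\pi,1-\pi)$, which proves property 1.

The risk is
$$(1-\pi)\operatorname{Var}(\psi-Y)+(1-\pi)^2\mathbb E\psi_+^2+\tfrac\pi2\mathbb E\psi_-^2 .$$
Set
$$\psi^*=\frac{z_+-2(1-\pi)z_-}{2-\pi},$$
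which has property 2. Checking each sign of $z$ gives
$$2(1-\pi)\psi^*+2(1-\pi)^2\psi_+^*-\pi\psi_-^*=2(1-\pi)z .$$
The gradient at $\psi^*$ is therefore
$$2(1-\pi)(\mathbb Ez-\mathbb E\psi^*)=\frac{2(1-\pi)}{2-\pi}\big[(1-\pi)\mathbb Ez_+-\pi\mathbb Ez_-\big]=0 .$$
Property 3 follows as before, with $a_3=\min\{(1-\pi)^2,\pi/2\}$. ∎

### A.6 Proof of Theorem 6

For $M=\mathrm{GPR}$, let $N=\mathrm F_1$ and $(p,r)=(u/k,\,u/\pi)$. For $M=\mathrm{MCC}$, let $N=\kappa$ and
$$(p,r)=\Big(\frac{u-\pi k}{k(1-\pi)},\ \frac{u-\pi k}{\pi(1-k)}\Big).$$
The latter are the classical chance-corrected precision and recall (see Bloch and Kraemer, 1989).

In the interior of $\Delta_\pi$, we have $p,r\in(0,1]$, $M=\sqrt{pr}$ and $N=2pr/(p+r)$. Since $2\sqrt{pr}\le p+r\le1+pr$, continuity gives
$$g(M)\le N\le M\quad\text{on }\Delta_\pi .\tag{8}$$

**The mixture bound.** The metric $N$ is linear-fractional with a positive denominator, so it is monotone along every segment. Together with (8), this gives $\gamma_\pi(\mu)\ge g(\mu)$.

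For the reverse inequality, take the point with $(p,r)=(1,\mu^2)$ on the edge $u=k$, and the point with $(p,r)=(\mu^2,1)$ on the edge $u=\pi$. For MCC both points exist, because the free coordinate ranges over $(0,1]$ on each edge. For GPR they exist when $\mu^2\ge\pi$.

Both points have $M=\mu$ and $N=g(\mu)$, so $N=g(\mu)$ on the whole segment between them. Somewhere on this segment $p=r$, and there $M=N$. Hence $\gamma_\pi(\mu)=g(\mu)$ in these cases.

**The best guarantee.** We have $\mu_{\max}=1$ for both metrics, with $b_\pi=0$ for MCC and $b_\pi=\sqrt\pi$ for GPR. Theorem 1 now gives the stated formulas, except for GPR with $\mu^2<\pi$. In that case, the distribution with $\eta\equiv\pi$ has optimum $\sqrt\pi>\mu$. So $G_\pi(\mu)=\sqrt\pi$, which agrees with the formula because $g(\mu)\le\mu$.

**The explicit losses.** By (8), $N^*(D)\ge g(M^*(D))$. By Theorem 5, $N(\sigma\circ\psi)\to N^*(D)$ as the excess risk tends to zero. The inequality $M\ge N$ holds everywhere for GPR, and wherever $\kappa\ge0$ for MCC. This proves the claim unless the optimal MCC is zero. In that case $\eta$ is constant almost surely, and every classifier has MCC zero. ∎

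### A.7 Proof of Theorem 7

The gain curve has a single interior vertex, at which the MCC is $1/10$. By (A3), this is the optimum.

Call a distribution $\mathcal Q$ *neutral* if $\mathbb E_{\mathcal Q}\,\mathrm{metric}(\hat y,\check Y)=0$ for every $\hat y$. For a nonconstant label vector $y$, let $\zeta(y)=Jy/\|Jy\|$, where $Jy=y-\bar y\mathbf 1$. The MCC of two nonconstant vectors is $\langle\zeta(\hat y),\zeta(y)\rangle$. So $\mathcal Q$ is neutral if it is supported on nonconstant vectors and $\mathbb E\zeta(\check Y)=0$.

**(a) Reduction to matching marginals.** Suppose that for each $x\in\{\pm1\}^m$ we can choose a neutral $\mathcal Q_x$ so that $\mathbb E[\check Y_i\mid X_i]=\eta(X_i)$ for all $i$. Substituting $\mathcal Q_x$ into (2) gives, for every $\psi$,
$$R_D(\psi)\ge\sum_i\mathbb E[\psi(X_i)(\check Y_i-Y_i)]=0 .$$
Also $R_D(0)\le0$, because the all-zero prediction always has a nonnegative metric. Thus $\psi\equiv0$ is a minimizer.

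**(b) Reduction to agreement.** Define the agreement
$$A(x,y)=\frac1m\sum_ix_i(2y_i-1).$$
We claim that it suffices to find, for each $x$, a neutral distribution with expected agreement at least $1/10$.

The uniform distribution on nonconstant vectors is neutral and has expected agreement zero. Mixing with it makes the expected agreement exactly $1/10$. Next, symmetrize the family $(\mathcal Q_x)$ over coordinate permutations and the flip $(x,y)\mapsto(-x,\mathbf 1-y)$. These operations preserve neutrality and agreement.

Afterwards, $\mathbb E\check Y_i=1/2$ and $\mathbb E[X_i(2\check Y_i-1)]=1/10$ for every $i$. Hence $\mathbb E[\check Y_i\mid X_i]=\frac12+X_i/20$, as (a) requires.

**(c) The neutral distributions.** Let $j$ be the number of positive entries of $x$. By the flip, we may assume $\alpha=j/m\le1/2$. Put $l=\lfloor m/10\rfloor$ and $\lambda=l/m\in[1/19,1/10]$.

If $j=0$, the indicator of a uniformly random $l$-subset is neutral and has agreement $1-2\lambda\ge4/5$.

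If $j\ge1$, let $w$ be the indicator of the positive entries. Let $S$ be the indicator of a uniformly random $l$-subset of the negative entries. Then
$$\mathbb E\,JS=-\frac{l}{m-j}Jw,\qquad \|Jw\|^2=\frac{j(m-j)}m,\qquad\|JS\|^2=\frac{l(m-l)}m .$$
Consequently, $\mathbb E\zeta(S)=-c\,\zeta(w)$, where
$$c=q\sqrt{\frac{\alpha}{1-\alpha}}\ \ge\ 2\alpha q,\qquad q=\sqrt{\frac\lambda{1-\lambda}}\in\Big[\frac15,\frac13\Big].$$

Play $w$ with probability $c/(1+c)$, and play $S$ otherwise. This distribution is neutral. Its expected agreement is
$$1-\frac{2(\alpha+\lambda)}{1+c}\ \ge\ 1-\frac{2(\alpha+\lambda)}{1+2\alpha q}.$$
The right side is linear-fractional in $\alpha$, so its minimum on $[0,1/2]$ is attained at an endpoint. At $\alpha=0$, it equals $1-2\lambda\ge4/5$. At $\alpha=1/2$, it equals
$$\frac{q(1-q)^2}{(1+q)(1+q^2)}=\frac1{10}+\frac{(1-3q)(6q-1-3q^2)}{10(1+q)(1+q^2)} .$$
Both factors in the last numerator are nonnegative on $[1/5,1/3]$. The expected agreement is therefore at least $1/10$. ∎
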